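# The matrix cube is not a Hadamard manifold for any spectral or definable self-concordant barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthant, the semidefinite cone and the hypercube have self-concordant barriers whose Hessian metrics are nonpositively curved. We prove that the matrix cube $0\preceq X\preceq I$ of order $n\ge2$ has no such barrier that is spectral or definable in an o-minimal structure. For every barrier of either kind with parameter $\vartheta$, the suprema of the sectional and Ricci curvatures are at least $1/(64\vartheta)$. In the definable case, geodesics between two points need not even be unique. The curvature bound comes from a general obstruction for compact convex sets with faces of varying direction. It also applies to the feasible sets of eigenvalue-sum problems ($n\ge3$) and, for definable barriers, of graph partitioning ($n\ge4$). We then give a spectrahedral cone with no definable barrier of nonpositive sectional curvature. Finally, we show that every convex body has a nonpositively curved self-concordant function if a finite parameter is not required.

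**Keywords.** Interior point methods, barrier function, Hessian metric, Hadamard manifold, semidefinite optimization.

## 1. Introduction

The Hessian of a self-concordant barrier makes the interior of a convex set a complete Riemannian manifold, see Nesterov and Todd [11]. If the sectional curvature is nonpositive, this is a Hadamard manifold. Two points are then joined by a unique geodesic, the squared distance is convex, and a constrained problem can be treated by the unconstrained proximal methods of Ferreira and Oliveira [7] and Papa Quiroz and Oliveira [15].

The standard examples are the orthant, the semidefinite cone and the hypercube. On the hypercube, the barrier $\sum_i(2x_i-1)(\ln x_i-\ln(1-x_i))$ of [14] has Hessian $\mathrm{Diag}(x_i^{-2}(1-x_i)^{-2})$, which is flat. In [13], Papa Quiroz and Oliveira extended it to the matrix cube by

$$B(X)=\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))].$$

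Their aim was to represent intrinsically the feasible sets of eigenvalue and graph partitioning problems.

In this paper we ask whether some barrier can make those sets Hadamard manifolds. We consider two classes. *Spectral* barriers are invariant under orthogonal conjugation; on an invariant set they include the universal, entropic and canonical barriers. *Definable* barriers include all finite formulas in algebraic functions, eigenvalues, logarithms and exponentials, and need have no symmetry. A multiple of $B$ is a self-concordant barrier by [14] and Peña and Sendov [16], and it belongs to both classes. Our results are the following.

- If a convex body has a definable barrier of nonpositive Ricci curvature, then its generic faces have only finitely many directions (Corollary 4.2).
- For $n\ge3$, no spectral polytope other than a point or a segment of scalar matrices has a spectral or definable barrier of nonpositive Ricci curvature. For the matrix cube, $n\ge2$, the curvature comes arbitrarily close to or exceeds $1/(64\vartheta)$ (Corollary 4.1).
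- For $n\ge2$, every definable barrier on the matrix cube has two points joined by distinct geodesics (Theorem 5.1).
- An explicit cone of sparse semidefinite $7\times7$ matrices has no definable barrier of nonpositive sectional curvature (Theorem 5.2).
- Every convex body has a self-concordant *function* of nonpositive sectional curvature. It can be taken to be a barrier when the boundary is smooth and positively curved (Theorem 6.1).

We do not settle the case of barriers that are neither symmetric nor definable.

The closest earlier work concerns particular metrics. Totaro [17] studies the curvature of Hessian metrics of homogeneous polynomials. Tsuji [18] considers the canonical metric of a homogeneous cone, and Azencott and Wilson [1] treat invariant metrics on solvable groups. Fox [8], following Calabi, shows that the canonical barrier of every proper cone has nonpositive Ricci curvature, so our Ricci obstruction separates bounded sets from cones. Two similarly named topics are different from ours: the "negative curvature" of Nesterov and Tunçel [12] is a sign condition on third derivatives, and Criscitiello *et al.* [4] study barriers on domains that already lie in a curved space.

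The paper is organized as follows. Sections 1.1 and 1.2 collect the tools. Section 2 states the assumptions, and Section 3 verifies them on examples. Section 4 proves the curvature bound. Section 5 treats geodesics and cones, and Section 6 gives the positive results.

### 1.1. Preliminaries and notation

Let $K$ be a closed convex set containing no line, with nonempty interior $K^0$, in a Euclidean space $\mathbb E$ of dimension $d$. Sets of lower dimension are considered in their affine hulls. A compact $K$ is called a convex body.

A *self-concordant function* is a $C^\infty$ function $F$ on $K^0$ that tends to $+\infty$ at the boundary, has $F''\succ0$, and satisfies $|F'''(x)[h,h,h]|\le2\|h\|_x^3$. Here $\langle h,k\rangle_x=\langle F''(x)h,k\rangle$. It is a *barrier with parameter $\vartheta$* if also $\langle F'(x),h\rangle^2\le\vartheta\|h\|_x^2$. The word barrier always has this meaning below.

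We use the following standard facts, see Nesterov [10], Chapter 4:

$$|F'''(x)[h,k,l]|\le2\|h\|_x\|k\|_x\|l\|_x, \tag{1.1}$$

$$\|h\|_x\le1\ \Longrightarrow\ x+h\in K, \tag{1.2}$$

$$\langle F'(x),y-x\rangle\le\vartheta\qquad(y\in K), \tag{1.3}$$

$$\langle F'(y)-F'(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}\qquad(y\in K^0). \tag{1.4}$$

Let $y\in K$ and $r=\|y-x\|_x$. Applying (1.3) and (1.4) at the midpoint of $x$ and $y$ gives $r^2/(2+r)\le2\vartheta-\langle F'(x),y-x\rangle$. Hence

$$\|y-x\|_x\le2\vartheta+2-\langle F'(x),y-x\rangle. \tag{1.5}$$

If $x$ and $y$ are joined by a path of Riemannian length at most $R$, then integration of (1.1) gives

$$e^{-R}\|h\|_x\le\|h\|_y\le e^R\|h\|_x,\qquad\|y-x\|_x\le e^R. \tag{1.6}$$

The metric is complete. If $K$ is compact, then $F':K^0\to\mathbb E$ is a diffeomorphism.

Define $\Gamma$ by $\langle\Gamma(u,v),w\rangle_x=\frac12F'''(x)[u,v,w]$, and put

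$$\mathcal R(u,v)=\|\Gamma(u,v)\|_x^2-\langle\Gamma(u,u),\Gamma(v,v)\rangle_x. \tag{1.7}$$

The sectional curvature of the plane spanned by $u,v$ is $\mathcal R(u,v)/(\|u\|_x^2\|v\|_x^2-\langle u,v\rangle_x^2)$, see [17]. The Ricci curvature is $\mathrm{Ric}(u)=\sum_i\mathcal R(u,e_i)$, for an orthonormal basis $(e_i)$ at $x$. By (1.1), unit vectors $u,v$ satisfy

$$\begin{aligned}\mathcal R(u,v)&\ge\|\Gamma(u,v)\|_x^2-\|\Gamma(u,u)\|_x,\\ \mathrm{Ric}(u)&\ge\|\Gamma(u,v)\|_x^2-d\,\|\Gamma(u,u)\|_x.\end{aligned} \tag{1.8}$$

We write $\mathcal S^n$ for the symmetric matrices, $\lambda(X)$ for the vector of eigenvalues and $\mathbf 1$ for the vector of ones.

### 1.2. Basic aspects of definable sets

We fix an o-minimal expansion of the real field, for instance $\mathbb R_{\mathrm{an},\exp}$, and call its sets and maps definable. We use the following facts, see van den Dries and Miller [5].

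- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
- For each $k$, a definable function is $C^k$ on the cells of a finite decomposition of its domain.
- A definable family of nonempty sets has a definable selection.

The next lemma is standard.

**Lemma 1.1.** *Let $y(t,\mu)$ be a definable vector-valued map, defined for $t$ in an interval and $0<\mu<\mu_0(t)$, and bounded for each fixed $t$. Put $y_0(t)=\lim_{\mu\to0}y(t,\mu)$. For all but finitely many $t$, the derivative $\partial_ty(t,\mu)$ exists for small $\mu$ and tends to $\dot y_0(t)$.*

*Proof.* We may suppose that $y$ is scalar. After removing finitely many $t$ and decreasing $\mu_0$, cell decomposition makes $y$ and $y_0$ of class $C^1$. The function $e(t)=\lim_{\mu\to0}\partial_ty-\dot y_0$ is definable.

If $e$ is nonzero at infinitely many points, then, up to sign, $e>c>0$ on an interval. The inequality $\partial_ty-\dot y_0>c$ then holds for $\mu$ below a positive definable threshold. This threshold is bounded away from zero on some interval $[t_1,t_2]$ with $t_1<t_2$. Integrating over that interval and letting $\mu\to0$ gives $0\ge c(t_2-t_1)$, a contradiction. □

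## 2. Definition of the problem and assumptions

We call a barrier *Hadamard* if all its sectional curvatures are nonpositive. We look for a property of the boundary of a convex body $K$ that excludes such barriers.

**Definition 2.1.** A *turning family* is a $C^3$ curve $t\mapsto\ell_t$ of nonconstant affine functions, defined on an open interval, such that for every $t$:

(a) $\ell_t\ge0$ on $K$, and the face $G_t=K\cap\{\ell_t=0\}$ is nonempty;

(b) at some point of $G_t$, the set $K$ has only one supporting hyperplane;

(c) the affine function $\ddot\ell_t$ is not constant on $G_t$.

By convexity, (b) then holds throughout the relative interior of $G_t$. For $y\in G_t$, the function $s\mapsto\ell_s(y)$ is minimal at $s=t$. Therefore

$$\dot\ell_t=0\quad\text{and}\quad\ddot\ell_t\ge0\quad\text{on }G_t. \tag{2.1}$$

The *rate* of the family is

$$\delta(t)=1-\frac{\min_{G_t}\ddot\ell_t}{\max_{G_t}\ddot\ell_t}\in(0,1].$$

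By (2.1), it is unchanged by reparametrization and by multiplication of $\ell_t$ by a positive function of $t$. For example, the rulings of a truncated circular cone form a turning family, and those of a cylinder do not.

**Assumptions.** Given a barrier $F$ and a turning family, we require one of the following.

(1) $F$ and the family are definable.

(2) $F$ is invariant under a one-parameter group $(g_t)$ of Euclidean motions, and $\ell_t=\ell_0\circ g_t^{-1}$.

In either case $\delta(t)$ is bounded away from zero on a subinterval.

## 3. Examples

The following sets come from the problems considered in [13]. All the families are semialgebraic after reparametrization, and those of Examples 1–3 are orbits of rotations. Thus Assumption (1) holds for every definable barrier, and in Examples 1–3 Assumption (2) holds for every spectral barrier.

**Example 1. The matrix cube.** Let $K=\{X\in\mathcal S^n:0\preceq X\preceq I\}$, $n\ge2$. Put $z_t=(\cos t,\sin t,0,\dots,0)^T$ and $\ell_t(X)=z_t^TXz_t$. Condition (b) holds at $\frac12(I-z_tz_t^T)$, where the only active constraint concerns a simple eigenvalue. On $G_t$, the function $\ddot\ell_t(X)=2\dot z_t^TX\dot z_t$ ranges over $[0,2]$. Hence $\delta=1$.

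**Example 2. Sums of the largest eigenvalues.** Add the constraint $\mathrm{Tr}X=k$, with $n\ge3$ and $k\in\{1,\dots,n-1\}$. Replacing $X$ by $I-X$ if necessary, we may suppose $k\le n-2$. Take the same family. At $\frac k{n-1}(I-z_tz_t^T)$, condition (b) holds and $\ddot\ell_t>0$. The face $G_t$ also contains a projection of rank $k$ that annihilates $\dot z_t$. Again $\delta=1$.

**Example 3. Weighted sums of eigenvalues and spectral polytopes.** Let $P\subset\mathbb R^n$ be a permutation-invariant polytope not contained in $\mathbb R\mathbf 1$, and let $K=\lambda^{-1}(P)$. When $P$ is a permutahedron, the support function of $K$ is a weighted sum of eigenvalues.

The direction space of $P$ is $\mathbb R^n$ or $\mathbf 1^\perp$. Choose a facet $\{\nu^Tx=h\}$ whose outer normal $\nu$, taken in that space, is not parallel to $\mathbf 1$. Suppose that $x_i-x_j$ is nonconstant on this facet for some pair with $\nu_i\ne\nu_j$. Let $Q_t$ be the rotation in the coordinates $i,j$, and put

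$$\ell_t(X)=h-\mathrm{Tr}(Q_t\,\mathrm{Diag}(\nu)\,Q_t^TX).$$

Condition (a) holds because the diagonal of a matrix in $K$ lies in $P$. Condition (c) follows from

$$\ddot\ell_0(\mathrm{Diag}\,x)=2(\nu_i-\nu_j)(x_i-x_j).$$

For (b), let $x$ be relatively interior to the facet. By Lewis [9], the normals to $K$ at $\mathrm{Diag}\,x$ are the matrices $Q\,\mathrm{Diag}(y)Q^T$, where $y$ is normal to $P$ at $x$ and $Q$ is orthogonal and commutes with $\mathrm{Diag}\,x$. Every transposition fixing $x$ fixes $\nu$, so such a $Q$ commutes with $\mathrm{Diag}\,\nu$. This proves (b).

If no such pair $i,j$ exists, the direction space of the facet is contained in $\mathbb R\mathbf 1$, because the pairs with $\nu_i\ne\nu_j$ form a connected graph. This is impossible for $n\ge3$. For $n=2$, it happens for all the facets considered only when $K$ is a disc or a right circular cylinder.

**Example 4. Linear constraints and graph partitioning.** Let

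$$K=\{X:\mathcal AX=b,\ 0\preceq X\preceq I\},$$

with $m<n(n-1)/2$ equations. Suppose that some feasible $X_0\prec I$ has one-dimensional kernel $\mathbb Rz$, and that the following transversality condition holds:

$$\{Uz:\mathcal AU=0\}=\mathbb R^n. \tag{3.1}$$

Taking $Uz=z$ shows that $K$ has interior in $\{\mathcal AX=b\}$.

Since $\dim\ker\mathcal A>n$, there is $U_0\ne0$ with $\mathcal AU_0=0$ and $U_0z=0$. Choose $w$ with $w^TU_0w\ne0$, and put $z_t=z+tw$ and $\ell_t(X)=z_t^TXz_t$. By (3.1), for small $t$ there are $X_t$ near $X_0$ and $U_t$ near $U_0$ such that

$$\mathcal AX_t=b,\qquad\mathcal AU_t=0,\qquad X_tz_t=U_tz_t=0.$$

Then (b) holds at $X_t$, and $X_t\pm\epsilon U_t\in G_t$ for small $\epsilon$. Since $\ddot\ell_t(X)=2w^TXw$, condition (c) holds too.

The graph partitioning constraints are $X_{ii}=k/n$, with $k\in\{1,\dots,n-1\}$. For $n\ge4$ we have $m=n<n(n-1)/2$. As before we may suppose $k\le n-2$, and we take $X_0=\frac k{n-1}(I-\mathbf 1\mathbf 1^T/n)$. Condition (3.1) holds because the vectors $e_i+e_j$, $i\ne j$, span $\mathbb R^n$.

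## 4. Positive curvature near turning faces

By (1.8), it suffices to find a direction $u$ for which $\Gamma(u,u)$ is small while $\Gamma(u,\cdot)$ is not. The first property holds where the Dikin ellipsoid is almost as wide as possible along a face. The second will be forced by the turning of that face. Throughout this section $K$ is a convex body and $F$ is a barrier with parameter $\vartheta$.

### 4.1. Almost critical points

For $a\in\mathbb E$, put

$$u(x)=F''(x)^{-1}a,\qquad\psi(x)=\langle a,u(x)\rangle=\|u(x)\|_x^2.$$

By (1.2), $\|u\|\le\sqrt\psi\,\mathrm{diam}K$. Hence $\psi$ and $u$ are bounded. The Riemannian gradient of $\psi$ is $-2\Gamma(u,u)$.

**Lemma 4.1.** *Let $\ell=h-\langle\nu,\cdot\rangle$, with $\|\nu\|=1$, satisfy (a) and (b) of Definition 2.1, with face $G$. Suppose that $\omega=\max_G\langle a,\cdot\rangle-\min_G\langle a,\cdot\rangle>0$. For every $\eta>0$ there are points $x_j\in K^0$ at which*

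$$\psi\ge\frac{\omega^2}{16\vartheta},\qquad\|\Gamma(u,u)\|_{x}\le\eta\psi, \tag{4.1}$$

*and such that $\|F'(x_j)\|\to\infty$ and $F'(x_j)/\|F'(x_j)\|\to\nu$.*

*Proof.* Let $x(j,\tau)$ solve $F'(x)=j\nu+\tau a$. By (1.3), this point satisfies

$$j\,\ell(x)+\tau\langle a,y-x\rangle\le\vartheta\qquad(y\in G). \tag{4.2}$$

With $\tau_0=4\vartheta/\omega$, we obtain

$$\langle a,x(j,\tau_0)\rangle\ge\max_G\langle a,\cdot\rangle-\frac\omega4,\qquad\langle a,x(j,-\tau_0)\rangle\le\min_G\langle a,\cdot\rangle+\frac\omega4.$$

Since $\partial_\tau\langle a,x(j,\tau)\rangle=\psi(x(j,\tau))$, there is a point $y_j=x(j,\tau_j)$, with $|\tau_j|\le\tau_0$, at which $\psi\ge c:=\omega^2/(16\vartheta)$.

By (4.2), $\ell(y_j)\to0$. Moreover $\langle F'(y_j),y-y_j\rangle\ge-\tau_0\|a\|\,\mathrm{diam}K$ for $y\in G$. Thus (1.5) bounds $\|y-y_j\|_{y_j}$ uniformly in $j$ and $y\in G$.

Following Ekeland [6], let $x_j$ maximize $\psi-2\eta c\,\mathrm{dist}(\cdot,y_j)$, where dist is the Riemannian distance. A maximizer exists because $\psi$ is bounded and the metric is complete. It satisfies $\psi(x_j)\ge\psi(y_j)$, and the gradient of $\psi$ at $x_j$ has norm at most $2\eta c$. This gives (4.1). Also $\mathrm{dist}(x_j,y_j)\le R:=\sup\psi/(2\eta c)$.

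By (1.2), $\ln\ell$ is $1$-Lipschitz for the Riemannian distance. Hence $\ell(x_j)\le e^R\ell(y_j)\to0$, and so $\|F'(x_j)\|\to\infty$. By (1.6), there is $M$ with $\|y-x_j\|_{x_j}\le M$ for all $j$ and all $y\in G$. Thus $x_j-(y-x_j)/M\in K$.

Every cluster point $z$ of $(x_j)$ therefore belongs to $G$ and satisfies $z-(y-z)/M\in G$ for all $y\in G$. So $z$ is relatively interior to $G$. By (1.3), each cluster point of $F'(x_j)/\|F'(x_j)\|$ is an outer unit normal at such a point $z$. By (b), it equals $\nu$. □

### 4.2. The curvature bound

**Theorem 4.1.** *Suppose that $F$ and a turning family satisfy Assumption (1) or (2), and that $\delta(t)\ge\delta>0$. For every $\epsilon>0$ there are points arbitrarily close to $\partial K$ at which a sectional curvature and the Ricci curvature of a unit vector both exceed*

$$\frac{\delta^2}{64\vartheta}-\epsilon.$$

*Proof.* Normalize the family as $\ell_t=h(t)-\langle\nu(t),\cdot\rangle$ with $\|\nu(t)\|=1$. Let $a(t)=-\ddot\nu(t)$ be the linear part of $\ddot\ell_t$, and let $\omega(t)$ be its oscillation on $G_t$. Fix $\eta>0$.

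We first choose points $x(t,\mu)$ that satisfy (4.1) for $a(t)$ and $\omega(t)$, with the following further property. The vectors $x$, $u=F''(x)^{-1}a(t)$ and $p=\mu F'(x)$ satisfy

$$x\to z(t),\qquad u\to w(t),\qquad p\to\nu(t) \tag{4.3}$$

along a sequence $\mu\to0$, and at some $t_0$ their $t$-derivatives converge to the derivatives of the limits.

Under Assumption (1), let $A(t,\mu)$ be the compact set of points that satisfy (4.1) and $\|F'(x)\|=1/\mu$. Let $e(t,\mu)$ be the minimum of $\|\mu F'(x)-\nu(t)\|$ on this set, with value $3$ if the set is empty. By Lemma 4.1, $\liminf_{\mu\to0}e(t,\mu)=0$. Since $e$ is definable, the limit is zero. Choose a minimizer $x(t,\mu)$ definably, and apply Lemma 1.1 to $(x,u,p)$.

Under Assumption (2), place the origin at the centroid of $K$, so that the $g_t$ are orthogonal. Take the points $x_j$ of Lemma 4.1 for $t_0=0$, and pass to a subsequence on which $x_j$ and $u(x_j)$ converge. Put $\mu_j=1/\|F'(x_j)\|$ and $x(t,\mu_j)=g_tx_j$. Then $u$ and $p$ are also orbits of $g_t$, and the required convergence follows.

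Next we identify the limits. By (1.3), $z(t)\in G_t$. By (1.2), $z(t)\pm\sigma w(t)\in K$ for small $\sigma>0$, so $w(t)$ is parallel to $G_t$. Hence (2.1) gives

$$\langle\dot\nu,z\rangle=\dot h,\qquad\langle\dot\nu,w\rangle=0$$

for all $t$. Differentiating at $t_0$, we get

$$\langle\dot\nu,\dot z\rangle=\ddot\ell_{t_0}(z)=:q,\qquad\langle\dot\nu,\dot w\rangle=\langle a,w\rangle=:\psi_0. \tag{4.4}$$

Here $\psi_0=\lim\psi\ge\omega^2/(16\vartheta)$ and $0\le q\le\omega/\delta$, with $\omega=\omega(t_0)$.

Since $\dot p=\mu F''(x)\dot x$, we have

$$\mu\|\dot x\|_x^2=\langle\dot p,\dot x\rangle\longrightarrow q.$$

Now differentiate $F''(x)u=a$ and take the inner product with $\mu\dot x$. This gives

$$\mu F'''(x)[u,\dot x,\dot x]=\mu\langle\dot a,\dot x\rangle-\langle\dot p,\dot u\rangle\longrightarrow-\psi_0.$$

These two limits and (1.1) imply $q>0$. For the unit vectors $\hat u=u/\|u\|_x$ and $v=\dot x/\|\dot x\|_x$, it follows that

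$$\langle\Gamma(\hat u,v),v\rangle_x^2\longrightarrow\frac{\psi_0}{4q^2}\ge\frac{\delta^2}{64\vartheta}.$$

On the other hand, $\|\Gamma(\hat u,\hat u)\|_x\le\eta$ by (4.1). For small $\eta$, the result follows from (1.8), since a positive value of $\mathcal R(\hat u,v)$ is a lower bound for the sectional curvature of the plane. □

**Remark 4.1.** The order $1/\vartheta$ cannot be improved for a fixed set. For $c\ge1$, the barrier $cF$ has parameter $c\vartheta$, and its sectional curvatures are at most $2/c$ by (1.1) and (1.7).

### 4.3. Consequences

**Corollary 4.1.**

i. *In Examples 1 and 2, the suprema of the sectional and Ricci curvatures of any spectral or definable barrier are at least $1/(64\vartheta)$.*

ii. *A spectral polytope of positive dimension has a spectral or definable Hadamard barrier if and only if it is a segment of scalar matrices, or $n=2$ and it is a disc or a right circular cylinder. In all other cases no spectral or definable barrier has nonpositive Ricci curvature.*

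iii. *Under the conditions of Example 4, no definable barrier has nonpositive Ricci curvature.*

*Proof.* The negative statements follow from Theorem 4.1 and Section 3. For the exceptional sets, use the logarithmic barrier of the segment, the barrier $-\ln(1-\|x\|^2)$ of the unit disc, and the sum of the two on the cylinder. The disc barrier is Hadamard by the last sentence of Lemma 6.1 below. □

**Corollary 4.2.** *Suppose that a convex body $K$ has a definable barrier of nonpositive Ricci curvature. Then $\partial K$ has a dense open subset $U$ of smooth points such that the faces exposed by the tangent hyperplanes at points of $U$ have only finitely many direction spaces.*

*Proof.* There is a dense open definable set $U\subset\partial K$ on which the boundary is $C^4$ and the Gauss map has locally constant rank $r$. The fibres of this map are the intersections of $U$ with the exposed faces. These faces therefore have dimension $d-1-r$.

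Parametrize a local transversal to the fibres definably by $s\in\mathbb R^r$, and let $\nu(s)$ and $G_s$ be the corresponding normal and face. By (2.1) and a dimension count, the direction space of $G_s$ is $V_s^\perp$, where

$$V_s=\mathrm{span}\{\nu,\partial_1\nu,\dots,\partial_r\nu\}.$$

If $\partial_\xi^2\nu\notin V_s$ for some $s$ and $\xi$, then the tangent hyperplanes along $s+t\xi$, for small $t$, form a definable turning family. Theorem 4.1 excludes this. By polarization, all second derivatives of $\nu$ lie in $V_s$, so $V_s$ is locally constant. Finally, $U$ has finitely many connected components. □

## 5. Geodesics and cones

For definable barriers we obtain more by rescaling. We treat two cases together. In each, $F$ is a definable barrier on an open set $D\subset\Omega$, and a group $\mathcal T$ of lower triangular matrices with positive diagonal acts on $\Omega$ by $X\mapsto LXL^T$.

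**Case I.** $D=\{0\prec X\prec I\}$, $\Omega=\{X\succ0:X_{11}<1\}$, and $\mathcal T$ is defined by $L_{11}=1$.

**Case II.** $D=\Omega$ is the relative interior of the cone

$$\mathcal K=\{X\in\mathcal S^7:X\succeq0,\ X_{13}=X_{14}=X_{23}=X_{24}=0\},$$

and $\mathcal T$ is defined by $L_{31}=L_{41}=L_{32}=L_{42}=0$.

We write $F\circ L$ for $X\mapsto F(LXL^T)$. We denote by $d_i(X)$ the quotient of the leading principal minors of orders $i$ and $i-1$.

### 5.1. An invariant limit

The next lemma combines the rescaling method of Benzécri [2] with the usual inductive construction of a fixed point for a solvable group.

**Lemma 5.1.** *There are $L_j\in\mathcal T$ and constants $c_j$ such that $F\circ L_j-c_j$ converges in $C^2$, on compact subsets of $\Omega$, to a function*

$$H(X)=f(X_{11})-\sum_{i\ge2}\kappa_i\ln d_i(X).$$

*Here $\kappa_i>0$, and $f''$ is positive and locally Lipschitz. In Case II, $f=-\kappa_1\ln$ with $\kappa_1>0$. The metric $H''$ is complete, and the Riemannian distances converge locally uniformly.*

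*Proof.* Call a sequence $(L_j)$ admissible if every compact subset of $\Omega$ eventually lies in the domain of $F\circ L_j$. These domains are contained in $\Omega$. The sequence $\mathrm{Diag}(1,1/j,\dots,1/j)$ is admissible.

Along an admissible sequence, the Hessians are locally bounded above by (1.5) and below by (1.2). The first and third derivatives are then locally bounded as well. The eventual bounds do not depend on the sequence. Let $\mathcal F$ be the set of all $C^2_{\mathrm{loc}}$ limits along admissible sequences, taken modulo constants. By the Arzelà–Ascoli theorem and a diagonal argument, $\mathcal F$ is compact. It is also $\mathcal T$-invariant.

A definable one-parameter family of normalized functions with these bounds converges pointwise, hence in $C^2_{\mathrm{loc}}$, and its limit is definable. Thus $\mathcal F$ has a definable element.

Order the subgroups $I+sE_{pq}$ of $\mathcal T$, $p>q$, by decreasing $p-q$, and follow them by the diagonal subgroups $I+(s-1)E_{pp}$. Here the $E_{pq}$ are matrix units. Their successive products form a chain of normal subgroups ending at $\mathcal T$.

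Suppose that a definable $H\in\mathcal F$ is fixed, modulo constants, by one member $N$ of the chain. Let $g(s)$ be the next one-parameter subgroup. Then $H\circ g(s)$ converges in $\mathcal F$, as $s\to\infty$, to a definable element. This limit is fixed by $N$ because $N$ is normal, and by every $g(s)$ because of the group law.

By induction we obtain $H\in\mathcal F$ with $H\circ L=H+\gamma(L)$ for all $L\in\mathcal T$. The continuous homomorphism $\gamma$ vanishes on the commutator subgroup, which consists of the unipotent elements. So $\gamma(L)=-2\sum_i\kappa_i\ln L_{ii}$, and Cholesky factorization gives the formula for $H$. The signs and the regularity of $f$ follow from the bounds above.

Finally, by (1.2) and (1.6), paths of bounded length starting in a compact subset of $\Omega$ remain in another compact subset, independently of $j$. The metrics converge uniformly there. This gives completeness and convergence of distances. □

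### 5.2. Geodesics of the matrix cube

**Theorem 5.1.** *For every definable barrier on the matrix cube of order $n\ge2$, there are two points joined by distinct geodesics. In particular, the metric has conjugate points.*

*Proof.* Suppose that geodesics between points are unique. By the Hopf–Rinow theorem, every two points then lie on a *line*, that is, a geodesic defined on $\mathbb R$ that minimizes on every interval. By Lemma 5.1 and the Arzelà–Ascoli theorem, every two points of $(\Omega,H'')$ lie on a line too.

Write $X=L\,\mathrm{Diag}(a,1,\dots,1)L^T$ with $L\in\mathcal T$, and put $ds=\sqrt{f''(a)}\,da$. By completeness, $s$ ranges over $\mathbb R$. The direction $\partial_a$ is orthogonal to the orbits of $\mathcal T$, as one checks at diagonal matrices. The metric is therefore $ds^2+h_{a(s)}$, where the orbit metrics $h_a$ depend smoothly on $(a,L)$. Since $a'(s)$ is locally Lipschitz, so are the Christoffel symbols in these coordinates.

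Geodesics thus depend uniquely and continuously on their initial data. Every unit vector at $X$ is a limit of initial velocities of lines through $X$ and nearby points. Hence every geodesic of $H''$ is a line.

The submanifold $\Sigma=\{X'\oplus I_{n-2}\in\Omega:X'\in\mathcal S^2\}$ is totally geodesic. Indeed, conjugation by sign changes of the last $n-2$ coordinates preserves $H$, and the fixed set is the metric product of $\Sigma$ and a Euclidean space. Put $\kappa=\kappa_2$, $r=-\sqrt\kappa\ln d_2$ and $\beta=X_{12}/X_{11}$. The metric on $\Sigma$ is

$$ds^2+dr^2+W\,d\beta^2,\qquad W=2\kappa\,a(s)\,e^{r/\sqrt\kappa},$$

with $0<a<1$ and $a'>0$.

Take a unit-speed geodesic of $\Sigma$ whose constant momentum $c=W\dot\beta$ is positive. It satisfies

$$\ddot s=\tfrac12W_s\dot\beta^2>0,\qquad\ddot r=\frac{c\,\dot\beta}{2\sqrt\kappa}>0.$$

So the velocity of the plane curve $y=(s,r)$ has limits $v_\pm$ at $\pm\infty$, and $v_+-v_-$ has positive first coordinate. The second equation also shows that the total increase $\Delta$ of $\beta$ is finite. Since $1-\|\dot y\|^2=c\dot\beta$ is integrable, $\|v_\pm\|=1$.

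Fix $q=(s_0,0)$. We join the points at times $-\tau$ and $\tau$ by moving straight to $q$ with $\beta$ fixed, changing $\beta$ at $q$, and moving straight to $y(\tau)$. Since $W(q)\le2\kappa$ and the geodesic minimizes,

$$\|y(-\tau)-y(0)\|+\|y(\tau)-y(0)\|\le2\tau\le\|y(-\tau)-q\|+\|y(\tau)-q\|+\sqrt{2\kappa}\,\Delta.$$

Letting $\tau\to\infty$ gives

$$\langle v_+-v_-,\,q-y(0)\rangle\le\sqrt{2\kappa}\,\Delta.$$

This is false for large $s_0$, which proves the first statement. Without conjugate points, the exponential map would be a covering of the simply connected set $D$, and hence injective. □

### 5.3. A cone with no definable Hadamard barrier

Section 4 uses the boundedness of the faces. For sectional curvature there is also an obstruction on cones. The computation below concerns invariant metrics of the kind studied in [1, 18], and Lemma 5.1 transfers it to all definable barriers.

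**Theorem 5.2.** *The cone $\mathcal K$ has no definable Hadamard barrier.*

*Proof.* A complete simply connected Riemannian manifold has nonpositive curvature if and only if its distance is CAT(0), see [3], Chapters II.1 and II.4. This condition passes to the limit in Lemma 5.1. It therefore suffices to show that $H=-\sum_i\kappa_i\ln d_i$ has a positive sectional curvature. Suppose that it has none.

As in the preceding proof, the matrices that equal the identity outside a given principal block form a totally geodesic submanifold. Consider a $3\times3$ block with no prescribed zeros, and temporarily label its indices $1,2,3$. Put $w_{ij}=\kappa_{\max(i,j)}$. Taylor expansion at $I$ gives

$$H''[X,X]=\sum_i\kappa_iX_{ii}^2+2\sum_{i<j}w_{ij}X_{ij}^2,$$

$$-\tfrac12H'''[X,X,X]=\sum_i\kappa_iX_{ii}^3+3\sum_{i<j}w_{ij}(X_{ii}+X_{jj})X_{ij}^2+6\kappa_3X_{12}X_{13}X_{23}.$$

Write $U*V=-\Gamma(U,V)$, $S_i=E_{ii}$ and $S_{ij}=E_{ij}+E_{ji}$. For distinct $i,j,k$, the nonzero products are

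$$S_i*S_i=S_i,\qquad S_i*S_{ij}=\tfrac12S_{ij},$$

$$S_{ij}*S_{ij}=w_{ij}\Big(\frac{S_i}{\kappa_i}+\frac{S_j}{\kappa_j}\Big),\qquad S_{ij}*S_{jk}=\frac{\kappa_3}{2w_{ik}}S_{ik}.$$

Take $U=S_k+\epsilon S_{ik}$ and $V=S_{ij}-\epsilon(\kappa_3/w_{jk})S_{jk}$. Then $U*V=O(\epsilon^2)$. Since $w_{12}w_{13}w_{23}=\kappa_2\kappa_3^2$, formula (1.7) gives

$$\mathcal R(U,V)=\epsilon^2\,\frac{\kappa_3^2}{w_{jk}}\Big(1-\frac{\kappa_2}{\kappa_i}\Big)+O(\epsilon^3).$$

Thus the middle weight of each such block is at least as large as the other two. In the original labelling, the blocks $(1,2,5)$, $(3,4,5)$, $(2,5,6)$, $(4,5,6)$ and $(5,6,7)$ give $\kappa_2=\kappa_4=\kappa_5=\kappa_6$.

On the block $(2,4,5,6)$, the function $H$ is therefore a multiple of $-\ln\det$, restricted to $\{Y\in\mathcal S^4:Y_{12}=0\}$. For $-\ln\det$ on this subspace, $\Gamma(U,V)$ at $I$ is obtained from $-\frac12(UV+VU)$ by setting the entries $(1,2)$ and $(2,1)$ to zero. For commuting $U,V$ we get

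$$\mathcal R(U,V)=2(U^2)_{12}(V^2)_{12}-2(UV)_{12}^2.$$

Let $Q$ be an orthogonal matrix whose first two rows are $(1,1,1,\pm\sqrt3)/\sqrt6$, and put

$$U=Q\,\mathrm{Diag}(1,-1,0,0)Q^T,\qquad V=Q\,\mathrm{Diag}(1,1,-2,0)Q^T.$$

Then $U_{12}=V_{12}=(UV)_{12}=0$, $(U^2)_{12}=1/3$ and $(V^2)_{12}=1$. Hence $\mathcal R(U,V)=2/3>0$, a contradiction. □

## 6. Metrics of nonpositive curvature

We now show that the finiteness of $\vartheta$ is essential in Section 4. Let $K$ be a convex body with $d\ge2$. Consider a smooth function $\phi$ on $K^0$ with $\phi''\succ0$ and minimum value zero. Suppose that there are $M,c>0$ such that, in the norms defined by $\phi''$,

$$\|\phi'''\|\le M,\qquad\text{and at each point either }\phi'''=0\text{ or }\|\phi'\|\ge c. \tag{6.1}$$

**Lemma 6.1.** *Let $k>\max\{c^{-2},\,48M/c+16M^2\}$. Let $\chi$ be smooth on the range of $\phi$, with $\chi'>0$, and suppose that $\theta=\chi''/\chi'$ satisfies*

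$$\theta\ge k,\qquad k\theta/2\le\theta'\le\theta^2. \tag{6.2}$$

*Then the Hessian metric of $\chi\circ\phi$ has negative sectional curvature, except at the minimizer, where the curvature is zero. In this metric,*

$$\|(\chi\circ\phi)'''\|\le\frac{M+6\sqrt\theta}{\sqrt{\chi'}}. \tag{6.3}$$

*At points where $\phi'''=0$, the curvature statement needs only $\theta>0$ and $\theta'\ge0$.*

*Proof.* At the minimizer, $(\chi\circ\phi)'''=0$. At any other point, write

$$(\chi\circ\phi)''=\chi'g,\qquad g=\phi''+\theta\,\phi'\otimes\phi'.$$

In this proof, norms and inner products refer to $g$. Write $\phi'[h]=\sigma\langle e,h\rangle$ with $\|e\|=1$ and $\sigma>0$. If $\rho$ is the $\phi''$-norm of $\phi'$, then $\sigma^2=\rho^2/(1+\theta\rho^2)$, and the $\phi''$-norm of $e$ is $\sigma/\rho$.

The chain rule gives $(\chi\circ\phi)'''=\chi'(S+P)$, where $P=\phi'''$ and, for $h=se+y$ with $y\perp e$,

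$$S[h,h,h]=(\beta+\gamma)s^3+3\beta s\|y\|^2,$$

$$\beta=\theta\sigma,\qquad\gamma=\theta'\sigma^3+2\beta(1-\theta\sigma^2).$$

We have $\beta\sigma<1$, $\beta\le\sqrt\theta$ and $0<\gamma\le2\beta$. This proves (6.3).

Every plane has an orthonormal basis $u=se+y$, $v$, with $v\perp e$ and $y\perp e,v$. Regard $S$ and $P$ as vector-valued bilinear maps. By (1.7), the curvature of the plane has the sign of $-N$, where

$$N=\langle(S+P)(u,u),(S+P)(v,v)\rangle-\|(S+P)(u,v)\|^2.$$

Now

$$S(v,v)=\beta e,\qquad S(u,v)=\beta sv,\qquad S(u,u)=(\beta+\gamma s^2)e+2\beta sy.$$

The terms of $N$ that do not contain $P$ sum to $\beta\gamma s^2+\beta^2\|y\|^2>0$. This settles the case $P=0$.

Otherwise $\rho\ge c$, so $\theta\sigma^2\ge1/2$. Hence $\beta^2\ge k/2$ and $\beta\gamma\ge\theta\theta'\sigma^4\ge k/8$. The terms linear in $P$ sum to

$$\beta P[u,u,e]+(\beta+\gamma s^2-2\beta s^2)P[v,v,e],$$

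which is at most $6\beta M\sigma/c\le6M/c$ in absolute value. The quadratic terms are at most $2M^2$ in absolute value. Thus $N\ge k/8-6M/c-2M^2>0$. □

**Theorem 6.1.**

i. *Every convex body of dimension at least two has a self-concordant function whose sectional curvatures are negative except at one point, where they vanish. For the matrix cube, it can be chosen spectral and definable in $\mathbb R_{\mathrm{an},\exp}$.*

ii. *If the boundary is $C^\infty$ with positive definite second fundamental form, this function can be chosen to be a barrier.*

*Proof.* i. Take any barrier $F$, for instance the universal one. We may suppose that its minimum is $F(0)=0$. Let $q$ be its quadratic Taylor polynomial at $0$, and let $\zeta$ be a smooth compactly supported function equal to $1$ near $0$. Put

$$\phi=q+(1-\zeta(x/\epsilon))(F-q).$$

Where $\phi$ differs from $F$, we have $\phi''=q''+O(\epsilon)$. So $\phi''\succ0$ for small $\epsilon$. Outside $K/2$, (1.2) gives $\|x\|_x\ge1$, and (1.4) then shows that $F'(x)$ has local norm at least $1/2$. Together with compactness, this proves (6.1).

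The function $\chi_0(t)=\exp(e^{kt})$ has $\theta_0=k(1+e^{kt})$, which satisfies (6.2) for $t\ge0$. Also $\chi_0'\ge\theta_0\ge k$, so (6.3) is bounded. A multiple of $\chi_0\circ\phi$ is the required function. For the matrix cube, start from the logarithmic barrier and use a radial cutoff built from $e^{-1/t}$.

ii. Suppose $0\in K^0$. The squared gauge of $K$ is smooth with positive definite Hessian away from $0$. Take its regularized maximum with $\epsilon(1+\|x\|^2)$ and subtract $\epsilon$. For small $\epsilon$, this gives a function $\phi$ that is smooth on $K$, has $\phi''\succ0$, is quadratic near $0$, and equals a constant $b$ on $\partial K$. It satisfies (6.1) by compactness.

Put $\chi(t)=-\ln(\chi_0(b)-\chi_0(t))$. Then

$$\theta=\theta_0+\chi',\qquad\theta'=\theta_0'+\theta\chi',$$

so (6.2) holds. On $[0,b)$, both $1/\chi'$ and $\theta/\chi'$ are bounded, and hence so is (6.3). Finally, $\chi''\ge(\chi')^2$ gives the barrier inequality. A multiple of $\chi\circ\phi$ is the required barrier. □

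## 7. Concluding remarks

The Hadamard structure that a barrier gives to the hypercube does not extend to the matrix cube, either through the barrier $B$ of [13] or through any other spectral or definable barrier. The cause is the turning of bounded faces, which also occurs for the semidefinite feasible sets of Section 3. Nonpositive curvature can always be recovered on a convex body by giving up the finite parameter, on which the usual complexity bounds for path-following rest.

Two questions remain open. The first is whether Theorem 4.1 holds without Assumptions (1) and (2), which are used only to differentiate the limits (4.3). The second is whether every polytope has a Hadamard barrier. Polytopes have no turning families, so the obstruction found here does not apply to them.
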